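\documentclass[aps,prb,preprint,eqsecnum]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Exact representation of the transmission eigenvalues of a disordered wire by random-matrix theory with a fluctuating potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Dorokhov-Mello-Pereyra-Kumar (DMPK) equation describes the transmission eigenvalues of a quasi-one-dimensional wire with $N$ channels, length $L$ and mean free path $l$. Its solution is known to differ from the maximum-entropy distribution of random-matrix theory (RMT), in which the eigenvalues repel logarithmically in a fixed potential. We prove that the solution with ballistic initial condition is exactly an average of RMT distributions over a random potential, for every symmetry index $\beta\geq1$ and all $N$ and $L$. The potential is created by infinitely many hidden charges. They follow the DMPK dynamics of a dual symmetry class, with an added drift. The representation persists as $N\to\infty$ at fixed $L/Nl$. In the metallic limit $l\ll L\ll Nl$, the conductance fluctuation splits into two independent gaussian parts. One is the RMT fluctuation, of variance $1/8\beta$. The other comes from the potential and has variance $1/120\beta$, which brings the total to $2/15\beta$. We also prove that, for $\beta=1,2,4$ and $N\geq3$, no pair interaction reproduces the distribution exactly at any length.
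\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

The conductance of a phase-coherent conductor, in units of the conductance quantum, is the sum $g=\sum_iT_i$ of its transmission eigenvalues $T_1,\ldots,T_N$. The random-matrix theory (RMT) of quantum transport \cite{Imr86,Mut87} postulates that the variables $\lambda_i=(1-T_i)/T_i$ have the density
\begin{equation}
P_V(\{\lambda_i\})=C_V\,J\prod_i e^{-\beta V(\lambda_i)},\qquad J=\prod_{i<j}|\lambda_j-\lambda_i|^{\beta}.
\label{RMT}
\end{equation}
Here $\beta$ is the symmetry index, $V$ is a confining potential and $C_V$ normalizes. This is the distribution of maximal entropy at a given mean eigenvalue density. Its only correlations come from the jacobian $J$.

For a quasi-one-dimensional wire with isotropic scattering, the distribution $P$ is determined instead by the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation \cite{Dor82,MPK88},
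\begin{equation}
l\frac{\partial P}{\partial L}=\frac{2}{\gamma}\sum_{i=1}^N\frac{\partial}{\partial\lambda_i}\lambda_i(1+\lambda_i)J\frac{\partial}{\partial\lambda_i}\frac{P}{J},\qquad\gamma=\beta N+2-\beta,
\label{DMPK}
\end{equation}
with the ballistic initial condition that all $\lambda_i$ vanish at $L=0$. The two theories disagree. In the metallic regime Eq.~(\ref{DMPK}) gives $\Var g=2/15\beta$ \cite{Mel88}, while Eq.~(\ref{RMT}) gives $1/8\beta$ \cite{Bee93}.

Beenakker and Rejaei \cite{BR} asked what remains of RMT in view of this discrepancy, and whether the true interaction of the eigenvalues is a sum of pair terms. They solved Eq.~(\ref{DMPK}) for $\beta=2$. In the metallic and insulating limits they found that the repulsion $-\ln|\lambda_j-\lambda_i|$ is replaced by
\begin{equation}
-\tfrac12\ln|\lambda_j-\lambda_i|-\tfrac12\ln|x_j^2-x_i^2|,\qquad\lambda=\sinh^2x.
\label{BRu}
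\end{equation}
They left open the cases $\beta=1,4$, the reason why the repulsion of distant eigenvalues is halved, and the existence of a maximum-entropy principle that gives the right answer.

Caselle \cite{Cas95} then expressed the solution for $\beta=1,4$ as an oscillatory integral of spherical functions of $N$ variables. It has been reduced to functions of one variable only asymptotically, away from the metal-insulator crossover \cite{Bee97}. For $\beta=2$, Frahm \cite{Fra95} computed the correlation functions, and Wang and Wolfs \cite{WW26} recently obtained their scaling limits and proved that the variance tends to $1/15$. The DMPK dynamics has also been derived from hamiltonian models in certain limits \cite{BBD12,GR26}. Throughout this development Eq.~(\ref{RMT}) has been regarded as an approximation for a wire.

We show that it becomes exact if the potential is allowed to fluctuate. For every real $\beta\geq1$, every $N\geq1$ and every $L>0$, the solution of Eq.~(\ref{DMPK}) is
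\begin{equation}
P=\E\,P_V,\qquad V(\lambda)=\tfrac12\sum_{\alpha=1}^{\infty}\ln(1+\tau_\alpha\lambda).
\label{main}
\end{equation}
The expectation is over a probability distribution of numbers $\tau_\alpha\in(0,1]$ with finite sum. These are the transmission eigenvalues of a second, infinitely thick wire in a dual symmetry class, subject to an additional drift. We construct their law from a stochastic differential equation; we do not have it in closed form. Given the $\tau_\alpha$, the maximum-entropy principle holds and the jacobian accounts for all correlations.

Three further results complete the picture. Eq.~(\ref{main}) persists in the crossover limit $N\to\infty$ with $L/Nl$ fixed. In the metallic limit, RMT gives the correct variance at fixed $V$, and the fluctuations of $V$ supply the second term in $\frac2{15}=\frac18+\frac1{120}$. Finally, for $\beta=1,2,4$ and $N\geq3$, the interaction that results from averaging over $V$ is not a sum of pair terms at any length.

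Our method draws on several earlier ideas. Its algebraic input is a kernel identity for Calogero-Sutherland operators, of a known kind \cite{KNS09,HL10}, which we verify directly. A related duality underlies the equivalence of the DMPK equation and the nonlinear $\sigma$-model \cite{Rej96,BF96}. We use the identity as an intertwining of Markov processes, in the spirit of Rogers and Pitman \cite{RP81}. Mixtures of RMT ensembles have been proposed as models \cite{MK05}, and G\"otze and Venker \cite{GV14} wrote certain gases with a smooth additional pair interaction as averages over a gaussian potential. That construction needs a pair interaction to start from. What is new here is a positive representation of the exact DMPK solution, many-body terms included.

We derive Eq.~(\ref{main}) in Sec.~\ref{exact}. Sections~\ref{crossover} and~\ref{metallic} treat the crossover and metallic regimes, and Sec.~\ref{many} rules out a pair interaction. In Sec.~\ref{comparison} we return to the status of RMT.

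\section{Exact representation}
\label{exact}

We first obtain the representation with a finite number $M$ of hidden charges and a non-ballistic initial condition. A monotonicity argument then allows us to take $M\to\infty$.

\subsection{Diffusion of the eigenvalues}

It is useful to include a second index $m$. Throughout the paper,
\begin{equation}
\beta\geq1,\qquad0\leq m\leq\beta,\qquad\theta=\beta/2.
\label{range}
\end{equation}
On the chamber $\mathcal C_n=\{0<x_1<\cdots<x_n\}$ define
\begin{equation}
w_{n,m}(x)=\prod_i(\sinh2x_i)^m\prod_{i<j}(\sinh^2x_j-\sinh^2x_i)^\beta,\qquad
\cL_{n,m}=\frac{1}{2w_{n,m}}\nabla\cdot w_{n,m}\nabla.
\end{equation}
In the variables $\lambda_i=\sinh^2x_i$ and $t=L/\gamma l$, Eq.~(\ref{DMPK}) is the forward equation of $\cL_{N,1}$. The pairs $(\beta,m)=(4,3),(2,2),(1,0),(2,0)$ describe superconducting wires of the classes C, CI, D and DIII \cite{BFGM00}.

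Write $w=w_{n,m}$. The function $\ln w$ is concave, because $\lambda_j-\lambda_i=\sinh(x_j-x_i)\sinh(x_j+x_i)$. Since $\ln(\lambda_j-\lambda_i)$ is a concave function of a difference, we also have
\begin{equation}
w(x\vee x')\,w(x\wedge x')\geq w(x)\,w(x'),
\label{lattice}
\end{equation}
where $\vee$ and $\wedge$ denote the componentwise maximum and minimum.

We use two published facts about the diffusion
\begin{equation}
dx=dB+\tfrac12\nabla\ln w(x)\,dt+v(x)\,dt,
\label{SDE}
\end{equation}
with normal reflection at the boundary. Here $B$ is a standard Brownian motion and $v$ is bounded and Lipschitz.

(i) There is a unique strong solution from every point of $\overline{\mathcal C}_n$. It spends zero time on the boundary, and the drift is integrable along the path. The reflection term vanishes if $m>0$. If $m=0$, it only pushes $x_1$ upward when $x_1=0$. See Ref.~\cite{Cep98}, and Theorems 1 and 4 and Proposition 5 of Ref.~\cite{Lep09}. The boundary properties extend to $v\neq0$ by Girsanov's theorem.

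(ii) For $v=0$ the solution is a Feller process. Its transition density with respect to $w\,dx$ is continuous and symmetric \cite{Sch07}. (For $m=0$ one uses the root system $D_n$ and replaces $x_1$ by $|x_1|$.)

The solution $P_t$ of the DMPK equation with ballistic initial condition is the law of $x(t)$ for $n=N$, $v=0$ and $x(0)=0$.

Call $\phi$ \emph{regular} if it is smooth on $\mathbb R^n$, invariant under permutations and sign changes, and bounded together with its first two derivatives. The normal derivative of such a function vanishes on the walls. Hence $\cL_{n,m}\phi$ is bounded and continuous, and for $v=0$ the process $\phi(x(t))-\int_0^t\cL_{n,m}\phi\,ds$ is a martingale.

\subsection{The dual wire}

The dual wire has $M$ channels, the same $\beta$, and
\begin{equation}
m'=\beta-m.
\end{equation}
Thus the unitary class is self-dual, the orthogonal class is dual to D, the symplectic class to C, and CI to DIII. We call its coordinates $y_\alpha$ the \emph{charges}, and put
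\[
\mu_\alpha=\sinh^2y_\alpha,\qquad\tau_\alpha=1/\cosh^2y_\alpha.
\]
From now on $w,\cL$ refer to $(N,m)$ and act on $x$, while $w',\cL'$ refer to $(M,m')$ and act on $y$. The two semigroups are $\Pi_t$ and $\Pi'_t$. The wires are linked by
\begin{equation}
F(x,y)=\prod_{i,\alpha}(1+\lambda_i+\mu_\alpha)^{-\theta}
=\prod_{i,\alpha}[\cosh(x_i-y_\alpha)\cosh(x_i+y_\alpha)]^{-\theta}.
\end{equation}
We have $0<F\leq1$, and all derivatives of $\ln F$ of order at least one are bounded. So $F$ is regular in each argument.

\begin{lemma}\label{kernel}
With $c=\beta MN[\theta(M-N+1)-m]$, one has $\Pi_tF=e^{ct}\,\Pi'_tF$.
\end{lemma}

\begin{proof}
Let $D(\lambda)=\lambda(1+\lambda)$. In the $\lambda$ variables,
\begin{equation}
\tfrac12\cL=\sum_i\Bigl[D(\lambda_i)\partial_i^2+\frac{m+1}{2}(1+2\lambda_i)\partial_i\Bigr]+\beta\sum_{i\neq j}\frac{D(\lambda_i)}{\lambda_i-\lambda_j}\,\partial_i.
\label{Llambda}
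\end{equation}
Put $u_{i\alpha}=(1+\lambda_i+\mu_\alpha)^{-1}$. Then $\partial_i\ln F=-\theta\sum_\alpha u_{i\alpha}$, and
\[
[D(\lambda_i)-D(\mu_\alpha)]u_{i\alpha}=\lambda_i-\mu_\alpha,\qquad
\frac{u_{i\alpha}-u_{j\alpha}}{\lambda_i-\lambda_j}=-u_{i\alpha}u_{j\alpha}.
\]
Using these relations in the last sum of Eq.~(\ref{Llambda}), we get
\begin{align*}
\frac{\cL F}{2F}&=\Omega-\theta^2MN(N-1)+\theta\sum_{i,\alpha}\Bigl[(\theta+1)D(\lambda_i)u_{i\alpha}^2-\frac{m+1}{2}(1+2\lambda_i)u_{i\alpha}\Bigr],\\
\Omega&=\theta^2\sum_iD(\lambda_i)\sum_{\alpha\neq\alpha'}u_{i\alpha}u_{i\alpha'}+\theta^2\sum_\alpha D(\mu_\alpha)\sum_{i\neq j}u_{i\alpha}u_{j\alpha}.
\end{align*}
The formula for $\cL'F/2F$ follows by exchanging the wires, which leaves $\Omega$ unchanged. The two square brackets differ by
\[
\Bigl[(\theta+1)(\lambda_i-\mu_\alpha)-\frac{m+1}{2}(1+2\lambda_i)+\frac{m'+1}{2}(1+2\mu_\alpha)\Bigr]u_{i\alpha}=\theta-m.
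\]
Therefore $\cL F=\cL'F+cF$. Since $F$ is regular, $e^{-cs}\Pi_s\Pi'_{t-s}F$ is continuously differentiable in $s$, and its derivative is zero. Compare $s=0$ with $s=t$.
\end{proof}

\subsection{A finite number of charges}

For a finite or infinite nondecreasing sequence $y$ of charges, define
\begin{equation}
G(y)=\sum_\alpha\tau_\alpha,\qquad f_y(\lambda)=\prod_\alpha(1+\tau_\alpha\lambda)^{-\theta},\qquad
Q^N_y(dx)\propto w(x)\prod_{i=1}^Nf_y(\lambda_i)\,dx.
\label{Qdef}
\end{equation}
Let $M_0(N)$ be the least integer with $\theta M_0>\beta(N-1)+m$. If $G(y)<\infty$ and there are at least $M_0(N)$ charges, then $Q_y^N$ can be normalized to a probability measure on $\mathcal C_N$. These conditions are understood whenever we write $Q^N_y$. For $m=1$, it is the RMT distribution (\ref{RMT}) with the potential (\ref{main}).

Fix $M\geq M_0(N)$ and let $Z(y)=\int F(x,y)w(x)\,dx$, so that $Q^N_y=Fw\,dx/Z(y)$. Differentiation under the integral shows that $Z$ is regular and that $\ln Z$ has bounded first and second derivatives. Explicitly, $\partial_\alpha\ln Z(y)=-K^N_y(y_\alpha)$, where
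\begin{equation}
K^N_y(z)=\int Q^N_y(dx)\sum_{i=1}^N\frac{\theta\sinh2z}{\cosh^2x_i+\sinh^2z}
\label{force}
\end{equation}
is the mean force of the RMT ensemble on a charge at $z$, directed toward the origin. Let $y^{N,M}(t)$ be the solution, in the sense of Eq.~(\ref{SDE}), of
\begin{equation}
dy_\alpha=dB_\alpha+\tfrac12\partial_\alpha\ln w'(y)\,dt-K^N_y(y_\alpha)\,dt,\qquad y_\alpha(0)=0,\quad1\leq\alpha\leq M.
\label{hidden}
\end{equation}

For bounded $\phi$, the symmetry of $\Pi_t$ and Lemma~\ref{kernel} give
\begin{equation}
Z(y)\,Q^N_y(\Pi_t\phi)=\int\phi\,(\Pi_tF)\,w\,dx=e^{ct}\,\Pi'_t\bigl[Z\,Q^N_{\bullet}(\phi)\bigr](y).
\label{intertwine}
\end{equation}
Taking $\phi=1$ shows that $e^{ct}Z(y(t))/Z(0)$ is a martingale for the dual wire without added drift. By It\^o's formula it is the stochastic exponential of $\int\nabla\ln Z\cdot dB$. By Girsanov's theorem, weighting with it turns the dual wire into the process (\ref{hidden}). Let $0_M$ denote $M$ charges at the origin. Then Eq.~(\ref{intertwine}) at $y=0_M$ reads
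\begin{equation}
Q^N_{0_M}\Pi_t=\E\,Q^N_{y^{N,M}(t)}.
\label{finiteM}
\end{equation}
A wire started from the Jacobi ensemble $Q^N_{0_M}$ is thus a mixture of RMT ensembles at every length.

\subsection{Monotonicity}

Write $\tilde y\preceq y$ if $\tilde y$ has at least as many entries as $y$, and $\tilde y_\alpha\leq y_\alpha$ for each entry of $y$.

\begin{lemma}\label{static}
If $\tilde N\geq N$ and $\tilde y\preceq y$, then the $N$ smallest points of $Q^{\tilde N}_{\tilde y}$ are stochastically smaller than the points of $Q^N_y$. In particular, $K^{\tilde N}_{\tilde y}(z)\geq K^N_y(z)$ for $z\geq0$.
\end{lemma}

\begin{proof}
The density of $Q^N_y$ satisfies the lattice condition (\ref{lattice}). By the continuous FKG inequality \cite{KR80}, increasing functions are therefore nonnegatively correlated under $Q^N_y$. Given $x_{N+1},\ldots,x_{\tilde N}$, the law of the $N$ smallest points of $Q^{\tilde N}_{\tilde y}$ is $Q^N_y$ reweighted by
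\[
\prod_{i\leq N}\Bigl[\frac{f_{\tilde y}(\lambda_i)}{f_y(\lambda_i)}\prod_{j>N}(\lambda_j-\lambda_i)_+^\beta\Bigr].
\]
This weight is nonincreasing in each $x_i$, which proves the first claim. The second follows because the summand in Eq.~(\ref{force}) is nonnegative and nonincreasing in $x_i$.
\end{proof}

We now drive all the processes (\ref{hidden}) by one sequence $B_1,B_2,\ldots$ of independent Brownian motions.

\begin{lemma}\label{dynamic}
If $\tilde N\geq N$ and $\tilde M\geq M$, then almost surely $y^{\tilde N,\tilde M}(t)\preceq y^{N,M}(t)$ for all $t$.
\end{lemma}

\begin{proof}
Abbreviate the two processes by $\tilde y$ and $y$. Let $z$ consist of the first $M$ entries of $\tilde y$, and let $\delta=(z-y)_+$. The noise cancels in $z-y$, so
\[
\tfrac12\,d|\delta|^2=\sum_\alpha\delta_\alpha\,d(z_\alpha-y_\alpha).
\]
There are four contributions to the right-hand side.

First, let $\Psi=\frac12\ln w_{M,m'}$. Since $z-\delta=z\wedge y$ and $y+\delta=z\vee y$, concavity and Eq.~(\ref{lattice}) give
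\[
[\nabla\Psi(z)-\nabla\Psi(y)]\cdot\delta\leq\Psi(z)-\Psi(z\wedge y)+\Psi(y)-\Psi(z\vee y)\leq0.
\]
Second, the charges $\tilde y_\alpha$ with $\alpha>M$ push each entry of $z$ downward. Third, a reflection term can raise $z_1$ only when $z_1=0$, and then $\delta_1=0$. The reflection of $y_1$ has the favorable sign.

Fourth, suppose that $\delta_\alpha>0$. Then $z_\alpha=(z\vee y)_\alpha$. Since $\tilde y\preceq z\vee y$, Lemma~\ref{static} and the Lipschitz continuity of $\nabla\ln Z$ yield
\[
K^{\tilde N}_{\tilde y}(z_\alpha)\geq K^N_{z\vee y}(z_\alpha)=-\partial_\alpha\ln Z(z\vee y)\geq K^N_y(y_\alpha)-C|\delta|.
\]
Altogether $d|\delta|^2\leq C'|\delta|^2dt$. As $\delta(0)=0$, Gronwall's inequality gives $\delta\equiv0$.
\end{proof}

\subsection{Ballistic initial condition}

By Lemma~\ref{dynamic}, the decreasing limits
\begin{equation}
y^N_\alpha(t)=\lim_{M\to\infty}y^{N,M}_\alpha(t),\qquad\alpha=1,2,\ldots,
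\label{ylimit}
\end{equation}
exist. We must still exclude an infinite potential.

\begin{lemma}\label{limits}
Let $y^{(1)}\succeq y^{(2)}\succeq\cdots$ have the entrywise limit $y$. If $G(y)<\infty$, then $Q^N_{y^{(n)}}\to Q^N_y$ in total variation. If $G(y)=\infty$, then $Q^N_{y^{(n)}}$ converges weakly to the point mass at the origin.
\end{lemma}

\begin{proof}
In the first case $f_{y^{(n)}}$ decreases to $f_y>0$, and dominated convergence applies.

In the second case, split off the first $M_0=M_0(N)$ factors of $f_{y^{(n)}}$. Their product lies between $(1+\lambda)^{-\theta M_0}$ and its value for $n=1$. The product of the remaining factors lies between $e^{-\theta G_n\lambda}$ and $e^{-\theta G_n\lambda/(1+\lambda)}$, where $G_n=\sum_{\alpha>M_0}\tau^{(n)}_\alpha\to\infty$. Bounding the normalization from below by the region $\lambda_N<\eta$, we obtain
\[
Q^N_{y^{(n)}}(\lambda_N>\varepsilon)\leq C_\eta\exp\Bigl[-\theta G_n\Bigl(\frac{\varepsilon}{1+\varepsilon}-N\eta\Bigr)\Bigr].
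\]
This tends to zero if $\eta$ is small enough.
\end{proof}

Let $M\to\infty$ in Eq.~(\ref{finiteM}). By Lemma~\ref{limits}, $Q^N_{0_M}$ tends to the ballistic initial condition. By the Feller property, the left-hand side tends weakly to $P_t$. The right-hand side tends to
\[
\E\bigl[Q^N_{y^N(t)};\,G<\infty\bigr]+\Pr(G=\infty)\,\delta_0.
\]
Since $P_t$ has a density, the second term vanishes. We have proved our main result.

\begin{theorem}\label{thm1}
Let $\beta\geq1$, $0\leq m\leq\beta$, $N\geq1$ and $t>0$. The charges defined by Eqs.~(\ref{hidden}) and (\ref{ylimit}) satisfy $\sum_\alpha\tau_\alpha<\infty$ almost surely, and the solution of the DMPK equation with ballistic initial condition is
\begin{equation}
P_t=\E\,Q^N_{y^N(t)}.
\label{mixture}
\end{equation}
For $m=1$ this is Eq.~(\ref{main}).
\end{theorem}

\section{Crossover regime}
\label{crossover}

We now let $N\to\infty$ at fixed $t$, which keeps the length comparable to the localization length. We need a bound on the conductance that is uniform in $N$.

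Let $p_k=\sum_iT_i^k$, so that $g=p_1$. Insert
\[
D(\lambda)\,\partial_\lambda T^k=-k(T^{k-1}-T^k),\qquad\lambda_i-\lambda_j=\frac{T_j-T_i}{T_iT_j}
\]
into Eq.~(\ref{Llambda}). This gives the familiar moment hierarchy \cite{Mel88},
\begin{align}
\cL p_k&=\beta k\Bigl[\sum_{j=1}^{k-1}p_jp_{k-j}-\sum_{j=1}^kp_jp_{k+1-j}\Bigr]+d_kp_k+d'_kp_{k+1},\label{hier}\\
|\nabla p_k|^2&=4k^2(p_{2k}-p_{2k+1}),\label{qv}
\end{align}
with constants $d_k,d'_k$ that depend only on $k,\beta,m$.

Since $p_k\leq g$, we have $\cL g^n\leq-\beta ng^{n+1}+C_ng^n$ for integers $n\geq1$. By Jensen's inequality, $M_n=\E g^n$ satisfies $\dot M_n\leq-\beta nM_n^{1+1/n}+C_nM_n$. Hence
\begin{equation}
\E\,g(t)^n\leq C'_n(1+1/t)^n\quad\text{for all }N.
\label{moments}
\end{equation}

The proof of Lemma~\ref{dynamic}, without the force $K$, shows that the eigenvalue coordinates $x^N_i(t)$ can be coupled so as to decrease with $N$. Let $P_t^\infty$ be the law of their limits. By Eq.~(\ref{moments}), the conductance has finite moments under $P_t^\infty$.

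Likewise $y^N(t)$ decreases to a limit $y^\infty(t)$. For an infinite sequence $y$ with $G(y)<\infty$, Lemma~\ref{static} shows that the laws $Q^n_y$ of $(x_1,x_2,\ldots)$ converge as $n\to\infty$, in the sense of finite-dimensional distributions. The limit $Q_y^\infty$ is the infinite RMT ensemble in the potential of $y$.

Suppose that $G(y^\infty)=\infty$. Lemmas~\ref{static} and~\ref{limits} then give, for every $k$,
\[
\liminf_{N\to\infty}Q^N_{y^N}(g)\geq\lim_{N\to\infty}Q^k_{y^N}(g)=k.
\]
By Theorem~\ref{thm1}, Eq.~(\ref{moments}) and Fatou's lemma, this event has probability zero.

Now let $\phi(x_1,\ldots,x_k)$ be bounded, continuous and nonincreasing. The number $Q^n_{y^N}(\phi)$ is nondecreasing in both $n$ and $N$. Its limit along $n=N$ therefore equals its iterated limit, which is $Q^\infty_{y^\infty}(\phi)$ by Lemma~\ref{limits}. Such functions determine the law, so we may pass to the limit in Eq.~(\ref{mixture}).

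\begin{theorem}\label{thm2}
Let $\beta\geq1$, $0\leq m\leq\beta$ and $t>0$. Then $G(y^\infty(t))<\infty$ almost surely, and $P^\infty_t=\E\,Q^\infty_{y^\infty(t)}$.
\end{theorem}

\section{Metallic regime}
\label{metallic}

In this section $\beta$ and $m$ are fixed, and all limits are taken along a sequence with
\begin{equation}
t\to0,\qquad Nt\to\infty.
\label{regime}
\end{equation}
For Eq.~(\ref{DMPK}) this means $l\ll L\ll Nl$. We put $\rho=1/\beta t$, which is then asymptotic to $Nl/L$.

We sample $y=y^N(t)$ and then sample $x$ from $Q=Q^N_y$. By Theorem~\ref{thm1}, $x$ has the law $P_t$. Brackets $\langle\cdots\rangle$ denote the average over $Q$ at fixed $y$.

\subsection{Eigenvalue density}

The $x_i$ are known to have the uniform density $\rho$ \cite{MP89}. We include a short proof that covers the whole regime (\ref{regime}).

Eqs.~(\ref{hier}) and (\ref{qv}) imply $\cL(1+g)^{-1}\leq C$. Thus $[1+g(s)]^{-1}+C(t'-s)$ is a nonnegative supermartingale on $[0,t']$, and
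\begin{equation}
\Pr\Bigl(\sup_{s\leq t'}\frac1{1+g(s)}>\eta\Bigr)\leq\frac{N^{-1}+Ct'}{\eta}.
\label{lower}
\end{equation}

Put $q_k(u)=p_k(tu)/\rho$ for $0<u\leq1$. By Eqs.~(\ref{hier})--(\ref{moments}), these processes are tight on each interval $[\varepsilon,1]$. Their martingale parts and the terms with $d_k,d_k'$ tend to zero. Every limit point therefore satisfies
\begin{equation}
\frac{dq_k}{du}=k\Bigl[\sum_{j=1}^{k-1}q_jq_{k-j}-\sum_{j=1}^kq_jq_{k+1-j}\Bigr],\qquad0\leq q_k\leq q_1.
\label{ODE}
\end{equation}
Eq.~(\ref{lower}), with $t'=\varepsilon t$ and $\eta=\sqrt\varepsilon\,t$, forces $q_1(0^+)=\infty$. Hence $q_1=1/u$. For $k\geq2$ the equation is linear in $q_k$. Its homogeneous solution $u^{-2k}$ is excluded by $0\leq q_k\leq q_1$, so the solution is unique.

That solution is $q_k=c_k/u$, with $c_k=\int_0^\infty\cosh^{-2k}x\,dx$. Indeed, at $z=\sin^2\varphi$ the generating function is $\mathcal G(z)=\sum_kc_kz^k=\varphi\tan\varphi$, and Eq.~(\ref{ODE}) reduces to the identity $z\partial_z[(1-z)\mathcal G^2/z]=\mathcal G$.

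By polynomial approximation and Eq.~(\ref{moments}), for every continuous $\phi$ on $[0,1]$,
\begin{equation}
\frac1\rho\sum_iT_i\,\phi(T_i)\to\int_0^\infty T\phi(T)\,dx,\qquad T=\cosh^{-2}x,
\label{LLN}
\end{equation}
in every $L^n$. The same then holds for the averages $\langle\cdots\rangle$, and for double sums with kernels $TT'\phi(T,T')$, with $\phi$ continuous.

\subsection{Limiting potential}

The potential in the $x$ variable is $U(x)=-\ln f_y(\sinh^2x)$. Its derivatives are
\begin{equation}
U'=\theta\sinh2x\sum_\alpha\frac{\tau_\alpha}{1+\tau_\alpha\lambda},\qquad
U''=\theta\sum_\alpha\sum_\pm\frac1{\cosh^2(x\pm y_\alpha)}.
\label{Uder}
\end{equation}
Let $\xi$ be smooth, odd and compactly supported. The vector field with components $\xi(x_i)$ is tangent to the walls of the chamber. Integration by parts therefore gives
\begin{align}
\langle S\phi\rangle&=-\Bigl\langle\sum_i\xi(x_i)\,\partial_i\phi\Bigr\rangle,\label{IBP}\\
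S&=\sum_is(x_i)+\theta\sum_{i,j}\kappa(x_i,x_j)-\sum_i\xi(x_i)U'(x_i),\label{score}
\end{align}
where now $\partial_i=\partial/\partial x_i$, and
\[
\kappa(x,x')=\frac{\xi(x)\sinh2x-\xi(x')\sinh2x'}{\sinh^2x-\sinh^2x'},\qquad s(x)=\xi'(x)+2m\xi(x)\coth2x-\theta\kappa(x,x).
\]
The function $s$ is smooth and compactly supported. Since $\xi(x)\sinh2x$ is a smooth function of $T\in[0,1]$, the ratio $\kappa/TT'$ is a smooth function of $(T,T')\in[0,1]^2$.

The principal value of $\int_0^\infty dx'\,\sinh2x/(\sinh^2x-\sinh^2x')$ equals $2x$. Consequently
\begin{equation}
\int_0^\infty\kappa(x,x')\,dx'=2x\xi(x)-H\xi(x),\qquad
\int_0^\infty\!\!\int_0^\infty\kappa\,dx\,dx'=4\int_0^\infty x\xi\,dx,
\label{kappaint}
\end{equation}
where $H\xi(x)=\mathrm{p.v.}\int_{-\infty}^\infty\xi(x')\coth(x-x')\,dx'$. From $\langle S\rangle=0$ and Eq.~(\ref{LLN}) we obtain
\begin{equation}
\frac1{\rho^2}\Bigl\langle\sum_i\xi(x_i)U'(x_i)\Bigr\rangle\to2\beta\int_0^\infty x\xi\,dx\quad\text{in probability}.
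\label{balance}
\end{equation}

Eq.~(\ref{Uder}) gives $U'(x)\geq\beta G(y)\tanh x$ for $x>0$. Choosing $\xi\geq0$ on the positive axis in Eq.~(\ref{balance}), we see that $G(y)/\rho$ is tight. In the strip $|\mathrm{Im}\,x|<\pi/4$ the function $U'$ is holomorphic, with $|U'|\leq\beta G(y)|\sinh2x|$. By Montel's theorem, $U'/\rho$ is tight in the topology of locally uniform convergence in this strip. Eqs.~(\ref{LLN}) and (\ref{balance}), applied to a countable dense set of $\xi$, identify each limit point as $2\beta x$. Thus
\begin{equation}
U(x)/\rho\to\beta x^2
\label{Ulimit}
\end{equation}
in probability, locally uniformly and with all derivatives.

\subsection{Fluctuations at fixed potential}

Let $a(x)$ be a polynomial in $T=\cosh^{-2}x$ without constant term, and let $A=\sum_ia(x_i)$. We follow the integration-by-parts approach to central limit theorems for log-gases \cite{Joh98,LLW19}. The aim is to choose $\xi$ so that $R=A+S/\rho$ hardly fluctuates.

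We have $\partial_iR=r(x_i)$, where
\[
r(x)=a'(x)+\frac1\rho\Bigl[s'(x)+\beta\sum_j\partial_x\kappa(x,x_j)-(\xi U')'(x)\Bigr].
\]
By Eqs.~(\ref{LLN}), (\ref{kappaint}) and (\ref{Ulimit}), $r$ converges in probability, locally uniformly, to
\[
r_\infty=a'-\beta(H\xi)'.
\]
Moreover $|r(x)|\leq C(1+g/\rho)e^{-2x}$ for all $x\geq0$, for $y$ in a set of probability tending to one. The constant depends on $a$ and $\xi$.

The Brascamp-Lieb inequality \cite{BL76} states that, for a density $e^{-\mathcal H}$ on a convex domain with positive hessian $\mathcal H''$, one has $\Var\phi\leq\langle\nabla\phi\cdot(\mathcal H'')^{-1}\nabla\phi\rangle$. Since $\ln w$ is concave, it gives
\[
\Var_QR\leq\Bigl\langle\sum_i\frac{r(x_i)^2}{U''(x_i)}\Bigr\rangle.
\]

Fix $X>0$. With probability tending to one, $U''\geq\beta\rho$ on $[0,X]$. Eq.~(\ref{Uder}) shows that $|(\ln U'')'|\leq2$, so then $U''(x)\geq\beta\rho\,e^{-2(x-X)}$ for $x>X$. The points beyond $X$ therefore contribute at most $Ce^{-2X}\langle(1+g/\rho)^3\rangle$, with $C$ independent of $X$. The contribution of the other points converges to $(2\beta)^{-1}\int_0^Xr_\infty^2\,dx$; the required uniform integrability follows from Eq.~(\ref{moments}). Since $X$ is arbitrary,
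\begin{equation}
\Var_QR\leq\frac1{2\beta}\int_0^\infty[a'-\beta(H\xi)']^2\,dx+o(1),
\label{VarR}
\end{equation}
where $o(1)$ tends to zero in probability. The case $\xi=0$ bounds $\Var_QA$.

Let $\hat a(k)=\int_{-\infty}^\infty e^{ikx}a(x)\,dx$. On odd functions $H$ is the Fourier multiplier $i\pi\coth(\pi k/2)$. So $\beta H\xi_*=a$ for the odd Schwartz function defined by $\hat\xi_*=\hat a\tanh(\pi k/2)/i\pi\beta$. Parseval's identity gives
\begin{equation}
\sigma_a^2\equiv\int_0^\infty\xi_*a'\,dx=\frac1{2\beta\pi^2}\int_0^\infty k\tanh(\tfrac12\pi k)\,\hat a(k)^2\,dk.
\label{sigma}
\end{equation}
The map $\xi\mapsto(H\xi)'$ is bounded from the Sobolev space $H^1$ to $L^2$. Hence a compactly supported $\xi$ can be chosen such that the integral in Eq.~(\ref{VarR}) and $|\int_0^\infty\xi a'\,dx-\sigma_a^2|$ are both arbitrarily small.

Put $\bar A=A-\langle A\rangle$. Eq.~(\ref{IBP}) yields
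\[
\langle\bar A\,\psi(\bar A)\rangle=\Cov_Q\bigl(R,\psi(\bar A)\bigr)+\Bigl\langle\psi'(\bar A)\,\frac1\rho\sum_i\xi(x_i)a'(x_i)\Bigr\rangle.
\]
With $\psi(u)=u$, Eqs.~(\ref{LLN}) and (\ref{VarR}) show that $\Var_QA\to\sigma_a^2$ in probability. With $\psi(u)=e^{i\omega u}$, they show that $\chi(\omega)=\langle e^{i\omega\bar A}\rangle$ satisfies $\chi'+\sigma_a^2\omega\chi\to0$ in probability, locally uniformly in $\omega$. Therefore
\begin{equation}
\chi(\omega)\to e^{-\sigma_a^2\omega^2/2}\quad\text{in probability}.
\label{condCLT}
\end{equation}

Eq.~(\ref{sigma}) is the RMT variance formula of Ref.~\cite{Bee93}, written in the variable $x$. For the conductance $\hat a=\pi k/\sinh(\pi k/2)$, and
\[
\sigma_a^2=\frac1\beta\int_0^\infty\frac{k^3\,dk}{\sinh\pi k}=\frac1{8\beta}.
\]

\subsection{Universal conductance fluctuations}

We need the known total variance \cite{Mel88} in the form of a limit law. By It\^o's formula,
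\[
\frac1{g(t)}=\frac1N+\beta t+\int_0^t\Bigl[\frac{4(p_2-p_3)}{g^3}-\frac{d_1g+d_1'p_2}{g^2}\Bigr]ds+\mathcal M(t),
\]
where $\mathcal M$ is a continuous local martingale with quadratic variation $\int_0^t4(p_2-p_3)g^{-4}\,ds$.

By Eq.~(\ref{lower}), $t^{-1}\sup_{s\leq t}1/g(s)$ is tight. The interval $[0,\varepsilon t]$ therefore contributes $O(\varepsilon t^2)$ to the integral and $O(\varepsilon t^4)$ to the quadratic variation, in probability. On $[\varepsilon t,t]$ we use $\beta s\,p_k(s)\to c_k$, with $c_2-c_3=\frac23-\frac8{15}=\frac2{15}$. It follows that $\rho^2$ times the integral tends to a constant, and that $\rho^4$ times the quadratic variation tends to $2/15\beta$.

Let $g_0=(N^{-1}+\beta t)^{-1}$. Then $g-g_0=-gg_0(1/g-1/g_0)$ and $gg_0/\rho^2\to1$. By the martingale central limit theorem, $g-g_0$ converges in law to a gaussian of variance $2/15\beta$.

Now write $g-g_0=\delta g_1+\delta g_2$, with $\delta g_1=g-\langle g\rangle$ and $\delta g_2=\langle g\rangle-g_0$. Since $\delta g_2$ depends only on $y$, Eq.~(\ref{condCLT}) gives
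\[
\E\,e^{i\omega_1\delta g_1+i\omega_2\delta g_2}-e^{-\omega_1^2/16\beta}\,\E\,e^{i\omega_2\delta g_2}\to0.
\]
The case $\omega_1=\omega_2$ determines the limit of $\E\,e^{i\omega\delta g_2}$. It is gaussian, with variance $(\frac2{15}-\frac18)/\beta=1/120\beta$. The general case gives independence. This proves the following.

\begin{theorem}\label{thm3}
Fix $\beta\geq1$ and $0\leq m\leq\beta$, and let $t\to0$ with $Nt\to\infty$. Given the hidden charges, every centered linear statistic that is polynomial in $T$ is asymptotically gaussian, and its conditional variance tends to the RMT value (\ref{sigma}). Both statements hold in probability. Moreover $g-\langle g\rangle$ and $\langle g\rangle-g_0$ converge jointly in law to independent gaussians, with variances $1/8\beta$ and $1/120\beta$.
\end{theorem}

\section{Absence of a pair interaction}
\label{many}

The average over the potential generates an interaction between the eigenvalues. We now determine when it consists of pair terms. Call a function \emph{pairwise} if it is a sum of functions of at most two variables. We take $N\geq3$, $t>0$, and $(\beta,m)$ in one of the seven physical classes
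\begin{equation}
(1,1),\ (2,1),\ (4,1),\ (1,0),\ (4,3),\ (2,0),\ (2,2).
\label{seven}
\end{equation}

Write $P_t=h\,w\,dx$. Since $\ln w$ is pairwise, the question concerns $\ln h$. Up to a constant, $h$ is the heat kernel of a symmetric space \cite{Huf90,BFGM00}. Its positive roots $\alpha$ are $e_j\pm e_i$ ($i<j$), with multiplicity $m_\alpha=\beta$, and $2e_i$, with multiplicity $m_\alpha=m$.

For $(2,0)$ and $(2,2)$ the group is complex, and $h\propto e^{-|x|^2/2t}\prod_{m_\alpha>0}(\alpha\cdot x)/\sinh(\alpha\cdot x)$ \cite{AJ99}. In these two classes $\ln h$ is pairwise.

For the other five we use the spherical inversion formula and the Harish-Chandra expansion (Ref.~\cite{Hel84}, Chap.~IV, Secs.~5--7; see also Ref.~\cite{AJ99}). They state that, for $x\in\mathcal C_N$,
\begin{align}
h(x)&=C\int_{\mathbb R^N}dp\;e^{-tp\cdot p/2+(ip-\varrho)\cdot x}\,b(-ip)\sum_\nu A_\nu(p)e^{-\nu\cdot x},\\
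b(k)&=\prod_\alpha\frac{\Gamma(k_\alpha+m_\alpha/2)}{\Gamma(k_\alpha)},\qquad k_\alpha=\frac{k\cdot\alpha}{|\alpha|^2},\qquad\varrho=\tfrac12\sum_\alpha m_\alpha\alpha.
\end{align}
Here $\nu$ runs over nonnegative integer combinations of the positive roots, and $A_0=1$. The functions $b(-ip)$ and $A_\nu(p)$ are holomorphic for $\mathrm{Im}\,p$ in the closed chamber. In that region $b$ is polynomially bounded, and $|A_\nu|\leq C_\varepsilon e^{\varepsilon|\nu|}$ uniformly in $p$, for every $\varepsilon>0$.

Put $k=x/t$ and shift the contour by $ik$. For $k\to\infty$ with its direction in a compact subset of the chamber, this gives, with some $\eta>0$,
\[
h(x)=Ce^{-\varrho\cdot x-|x|^2/2t}\Bigl[\int dp\;e^{-tp\cdot p/2}\,b(k-ip)+O(e^{-\eta|k|})\Bigr].
\]
The region $|p|>|k|^{1/2}$ is negligible. In the remaining region we use Taylor's formula for $b$. Up to pairwise terms, the result is
\begin{equation}
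\ln h=-\frac W{2t}+\frac{\nabla^2W+2\nabla\ln b\cdot\nabla W}{8t^2}+O(|k|^{-6}),\qquad W=\frac{\nabla^2b}b.
\label{lnh}
\end{equation}
Stirling's series, which may be differentiated, gives $\ln b\sim\ln b_0+b_1+b_2+\cdots$. Each $b_n$ is pairwise, and for $n\geq1$ it is homogeneous of degree $-n$. The first terms are
\[
b_0=\prod_\alpha k_\alpha^{m_\alpha/2},\qquad b_1=\sum_\alpha\frac{m_\alpha(m_\alpha-2)}{8k_\alpha}.
\]
(For $n=0$ it is $\ln b_0$ that is pairwise.) So Eq.~(\ref{lnh}) expands into homogeneous rational functions of $k$.

Suppose that $\ln h$ is pairwise. Its third mixed difference in $k_1,k_2,k_3$ then vanishes on every box in the chamber. Scaling the box to infinity, we find the same for each homogeneous term. Each term is therefore annihilated by $\partial_1\partial_2\partial_3$, identically as a rational function.

After pairwise terms are removed, such a function cannot have a simple pole on $k_2=\pm k_1$ whose residue depends on $k_3$. Indeed, $\partial_1\partial_2\partial_3$ would turn it into a pole of order three. We exhibit such a pole in each case.

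\emph{The case $\beta\neq2$.} Since $W=\nabla^2\ln b+|\nabla\ln b|^2$, the term of degree $-3$ is $-t^{-1}\nabla\ln b_0\cdot\nabla b_1$, up to pairwise terms. Put $\delta=k_2-k_1$ and $\zeta=\beta(\beta-2)/4\neq0$. Write
\[
\ln b_0=\theta\ln\delta+\ell,\qquad b_1=\zeta/\delta+\tilde b.
\]
Near a generic point of the wall $\delta=0$, both $\ell$ and $\tilde b$ are smooth and symmetric under $k_1\leftrightarrow k_2$. We have
\[
\nabla\ln b_0\cdot\nabla b_1=-\frac{2\theta\zeta}{\delta^3}+\frac\theta\delta(\partial_2-\partial_1)\tilde b+\nabla\ell\cdot\nabla\tilde b-\frac\zeta{\delta^2}(\partial_2-\partial_1)\ell.
\]
The first term is pairwise, and the next two have no pole. The last has a simple pole, with residue
\[
\zeta\theta\sum_{j>2}\bigl[(k_j-k_1)^{-2}+(k_j+k_1)^{-2}\bigr]+\frac{\zeta m}{2k_1^2}.
\]
This depends on $k_3$.

\emph{The case $(\beta,m)=(2,1)$.} Now $b=\Delta\prod_ie^{v(k_i)}$, where $\Delta=\prod_{i<j}(k_j^2-k_i^2)$ is harmonic and $v'(k)=1/2k+1/4k^2+\cdots$. Hence
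\[
W=\sum_i\bigl[v''(k_i)+v'(k_i)^2+2v'(k_i)\,\partial_i\ln\Delta\bigr]
\]
is pairwise. Its term of degree $-2$ is a sum of one-variable functions, because $\sum_ik_i^{-1}\partial_i\ln\Delta=0$. Its term of degree $-3$ is, up to one-variable functions,
\[
-\sum_{i<j}\omega(k_i,k_j),\qquad\omega(k,k')=\frac1{kk'(k+k')}.
\]
The term of degree $-5$ in Eq.~(\ref{lnh}) is therefore, up to pairwise terms, a nonzero multiple of $\nabla\ln\Delta\cdot\nabla\sum_{i<j}\omega(k_i,k_j)$.

Consider the part of this expression that contains $k_1$, $k_2$ and $k_3$, near $k_2=-k_1$. Let $\varphi(k)=2k/(k^2-k_3^2)$. The derivatives of $\omega(k_1,k_2)$ give a simple pole with residue $\varphi'/k^2+2\varphi/k^3$, evaluated at $k=k_1$. The derivatives of the factor $k_1+k_2$ of $\Delta$ give a simple pole with residue
\[
\partial_k[\omega(k,k_3)-\omega(-k,k_3)]=-(\varphi/k^2)'.
\]
The total residue is $4\varphi/k^3=8/[k_1^2(k_1^2-k_3^2)]$, which depends on $k_3$. No other triple of indices contributes to this dependence. We have proved:

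\begin{theorem}\label{thm4}
Let $N\geq3$ and $t>0$, and let $(\beta,m)$ be one of the classes (\ref{seven}). The logarithm of the density of $P_t$ is a sum of one-body and two-body terms if and only if the class is CI or DIII. In particular, for $\beta=1,2,4$ no pair interaction gives the solution of Eq.~(\ref{DMPK}) exactly, even if it is allowed to depend on $N$ and $L$.
\end{theorem}

This does not conflict with Eq.~(\ref{BRu}), which is an asymptotic statement.

\section{Comparison with random-matrix theory}
\label{comparison}

We can now answer the question of Ref.~\cite{BR} within the DMPK model. For $\beta=1,2,4$ and $N\geq3$, the interaction between transmission eigenvalues has many-body terms at every length. Yet everything beyond the jacobian comes from one source, the randomness of a one-body potential. The maximum-entropy postulate is exact once the hidden charges are specified.

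This makes the tools of RMT available for a wire. Since there are infinitely many charges, the weight $f_y$ has moments of all orders. For $\beta=1,2,4$ the correlation functions of $Q^N_y$ are the usual determinants or pfaffians, built from the orthogonal or skew-orthogonal polynomials of $f_y$ \cite{Meh04}. By Theorem~\ref{thm1}, the correlation functions of the wire are their averages, at all lengths.

The representation also fixes the sign of the correction to RMT. The ratio $h=P/J$ is a positive mixture of products $\prod_if_y(\lambda_i)$, and each $f_y$ is completely monotone. Hence $h$ is completely monotone in $\lambda_1,\ldots,\lambda_N$. The Cauchy-Schwarz inequality gives
\begin{equation}
h(\lambda,\lambda',\lambda_3,\ldots)^2\leq h(\lambda,\lambda,\lambda_3,\ldots)\,h(\lambda',\lambda',\lambda_3,\ldots).
\end{equation}
In this sense the additional interaction is attractive for all $\beta\geq1$, $N\geq2$ and $L>0$, so the jacobian never underestimates the repulsion.

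The hidden charges suggest why the repulsion is halved. The argument that follows is heuristic and was not used above. Measure interactions in Fourier space in units of $\beta\pi/2k$, and put $\kappa=\pi k/2>0$. The jacobian is then $2\coth\kappa$, and the coupling $F$ to the charges has magnitude $1/\sinh\kappa$. The charges form a wire themselves, so both gases should have the same effective interaction $u$. Eliminating the gaussian fluctuations of the charges gives
\[
u=2\coth\kappa-\frac1{u\sinh^2\kappa},\qquad\text{so that}\qquad u=\coth\kappa\pm1.
\]
The root that agrees with the jacobian at short distances is $\coth\kappa+1$. This is the Fourier transform of Eq.~(\ref{BRu}), and for small $k$ it is half the jacobian. The halving thus appears as screening of one wire by its dual.

Several problems remain. We have not treated the chiral classes, and we do not know whether the law of the charges has a closed form for $\beta=1,4$. Our results also rely on the isotropy assumed in the DMPK equation. It would be interesting to know whether conductors in two or three dimensions admit a similar representation, with a more strongly fluctuating potential.

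\begin{thebibliography}{99}
\bibitem{Imr86} Y. Imry, Europhys. Lett. {\bf 1}, 249 (1986).
\bibitem{Mut87} K. A. Muttalib, J.-L. Pichard, and A. D. Stone, Phys. Rev. Lett. {\bf 59}, 2475 (1987).
\bibitem{Dor82} O. N. Dorokhov, JETP Lett. {\bf 36}, 318 (1982).
\bibitem{MPK88} P. A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. (N.Y.) {\bf 181}, 290 (1988).
\bibitem{Mel88} P. A. Mello, Phys. Rev. Lett. {\bf 60}, 1089 (1988); P. A. Mello and A. D. Stone, Phys. Rev. B {\bf 44}, 3559 (1991).
\bibitem{Bee93} C. W. J. Beenakker, Phys. Rev. Lett. {\bf 70}, 1155 (1993).
\bibitem{BR} C. W. J. Beenakker and B. Rejaei, Phys. Rev. B {\bf 49}, 7499 (1994), arXiv:cond-mat/9310066.
\bibitem{Cas95} M. Caselle, Phys. Rev. Lett. {\bf 74}, 2776 (1995).
\bibitem{Bee97} C. W. J. Beenakker, Rev. Mod. Phys. {\bf 69}, 731 (1997).
\bibitem{Fra95} K. Frahm, Phys. Rev. Lett. {\bf 74}, 4706 (1995).
\bibitem{WW26} D. Wang and T. Wolfs, arXiv:2610.27532.
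\bibitem{BBD12} S. Bachmann, M. Butz, and W. De Roeck, J. Stat. Phys. {\bf 148}, 164 (2012).
\bibitem{GR26} P. Ghosal and G. Remy, arXiv:2611.15085.
\bibitem{KNS09} Y. Komori, M. Noumi, and J. Shiraishi, SIGMA {\bf 5}, 054 (2009).
\bibitem{HL10} M. Halln\"as and E. Langmann, Constr. Approx. {\bf 31}, 309 (2010).
\bibitem{Rej96} B. Rejaei, Phys. Rev. B {\bf 53}, R13235 (1996).
\bibitem{BF96} P. W. Brouwer and K. Frahm, Phys. Rev. B {\bf 53}, 1490 (1996).
\bibitem{RP81} L. C. G. Rogers and J. W. Pitman, Ann. Probab. {\bf 9}, 573 (1981).
\bibitem{MK05} K. A. Muttalib and J. R. Klauder, Phys. Rev. E {\bf 71}, 055101 (2005).
\bibitem{GV14} F. G\"otze and M. Venker, Ann. Probab. {\bf 42}, 2207 (2014).
\bibitem{BFGM00} P. W. Brouwer, A. Furusaki, I. A. Gruzberg, and C. Mudry, Phys. Rev. Lett. {\bf 85}, 1064 (2000).
\bibitem{Cep98} E. C\'epa, Ann. Probab. {\bf 26}, 500 (1998).
\bibitem{Lep09} D. L\'epingle, arXiv:0910.1820.
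\bibitem{Sch07} B. Schapira, Probab. Theory Relat. Fields {\bf 138}, 495 (2007), arXiv:math/0605020.
\bibitem{KR80} S. Karlin and Y. Rinott, J. Multivariate Anal. {\bf 10}, 467 (1980).
\bibitem{MP89} P. A. Mello and J.-L. Pichard, Phys. Rev. B {\bf 40}, 5276 (1989).
\bibitem{Joh98} K. Johansson, Duke Math. J. {\bf 91}, 151 (1998).
\bibitem{LLW19} G. Lambert, M. Ledoux, and C. Webb, Ann. Probab. {\bf 47}, 2619 (2019).
\bibitem{BL76} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. {\bf 22}, 366 (1976).
\bibitem{Huf90} A. H\"uffmann, J. Phys. A {\bf 23}, 5733 (1990).
\bibitem{AJ99} J.-P. Anker and L. Ji, Geom. Funct. Anal. {\bf 9}, 1035 (1999).
\bibitem{Hel84} S. Helgason, {\it Groups and Geometric Analysis} (Academic, Orlando, 1984).
\bibitem{Meh04} M. L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, Amsterdam, 2004).
\end{thebibliography}

\end{document}
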